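# On fixed cost flows: an $O(k^{1/3+\epsilon}\log 2x)$-approximation for $k$ finite capacities and total flow $x$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a fixed cost flow problem, the price of an edge is paid in full as soon as the edge carries flow. The goal is to deliver $x$ units at minimum cost. Even, Kortsarz and Slany proved that this problem (MECF) is Label-Cover hard. For its directed version with infinite capacities and many sources and sinks (ICF), they gave algorithms that deliver only part of the required flow.

We present an algorithm that delivers all the flow and obeys all capacities. Suppose that $x$ and the finite capacities are integers, and that $k$ edges have finite capacity. For every fixed $\epsilon>0$, the approximation ratio is $O(k^{1/3+\epsilon}\log 2x)$. The algorithm is randomized and runs in expected polynomial time.

This gives the ratio $O(m^{1/3+\epsilon}\log 2x)$ for MECF with $m$ edges. It gives $O(n^{1/3+\epsilon}\log 2x)$ for directed ICF and for Fixed Charge Transportation with $n$ sources and sinks, however dense the graph is. The same bounds hold for nondecreasing concave edge costs that vanish at zero.

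# 1 Introduction

## 1.1 Problems

The input of the Minimum Edge Cost Flow Problem (MECF) is a network with edge capacities and edge prices. One seeks a maximum flow whose support is as cheap as possible.

In the Infinite Capacities version (ICF), edges are uncapacitated, sources have supplies, and sinks have demands. Any source may serve any sink, and a given total flow must be delivered.

Both are special cases of the Fixed Charge Flow Problem (FCF). There an edge has a price, a cost per unit of flow, and a capacity that may be infinite. We call an edge *bounded* if its capacity is finite, and we measure an instance by the number $k$ of bounded edges. A supply or a demand counts as one bounded edge.

## 1.2 Applications

Directed ICF contains the Directed Steiner Tree and Covering Steiner Problems, and it arises in shift design [EKS05]. Fixed Charge Transportation is the case of FCF in which uncapacitated edges lead directly from sources to sinks [CLL25]. MECF is the single-pair case of capacitated network design [CCKK11]. Up to a constant factor, FCF also contains minimum concave-cost flow.

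## 1.3 Previous Results

The published guarantees for general instances are linear in a parameter of the input. Krumke *et al.* [KNS+98] obtained a ratio equal to the total flow. For capacitated network design, Goemans *et al.* [GGP+94] obtained $O(\min\{m,x\})$. Carr *et al.* [CFLP00] obtained one plus the largest size of a bond, using knapsack-cover inequalities.

Chakrabarty *et al.* [CCKK11] showed that this strengthened relaxation has an integrality gap linear in the number of vertices, even for one pair. They pointed out that no $o(m)$ ratio was known. Chen, Li and Liang [CLL25] approximated special cases of Fixed Charge Transportation and gave a bi-criteria algorithm for the general case.

Even, Kortsarz and Slany [EKS05] ruled out the ratio $2^{\log^{1-\epsilon}n}$ for directed MECF unless NP has quasi-polynomial time algorithms. Directed ICF inherits this hardness (see Appendix A), and undirected MECF is Label-Cover hard as well [CKLN13]. For directed ICF, the algorithms of [EKS05] deliver a $1-\delta$ fraction of the flow, with an overhead exponential in $1/\delta$. Undirected ICF is much easier: it has a constant ratio when all demands must be met [ZX26].

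## 1.4 Results

**Theorem 1.1** *Fix $\epsilon>0$. Consider a feasible FCF instance with $k\ge1$ bounded edges, integral finite capacities, and integral total flow $x$. A randomized algorithm finds, in expected polynomial time, an integral $x$-flow whose cost is $O(k^{1/3+\epsilon}\log 2x)$ times the optimum.*

**Corollary 1.2** *For integral capacities, supplies, demands and total flow $x$, the following ratios are achievable in expected polynomial time.*

1. *$O(m^{1/3+\epsilon}\log 2x)$ for directed or undirected MECF with $m$ edges.*
2. *$O(n^{1/3+\epsilon}\log 2x)$ for directed ICF and for Fixed Charge Transportation with $n$ sources and sinks.*
3. *$O(k^{1/3+\epsilon}\log 2x)$ for flows with $k$ bounded edges and nondecreasing concave edge costs that vanish at zero and can be evaluated in polynomial time.*

If $x$ is polynomial in $k$, the ratio is $O(k^{1/3+\epsilon})$. We neither remove the factor $\log 2x$ nor prove that the exponent $1/3$ is optimal.

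The main step is a decomposition of an optimal flow into series-parallel pieces of constant depth (Lemma 5.1). Several other ingredients have precedents.

- Recursion of constant depth follows [CCC+99].
- Sampling a lifted linear program from the top down follows [GKR00, Ro11].
- The counting in Lemma 5.1 is related to the sparsity of acyclic flows [KL98].
- Sampling that preserves matchings was studied in [GKK10].
- Our sampling lemma treats the symmetric part and the imbalance of a digraph separately, as directed sparsification does [CKP+17]. It rests on theorems of Räcke [R08] and Tropp [T12].

**Organization.** Section 2 defines the problem. Section 3 reduces it to a bi-criteria problem and proves the sampling lemma. Section 4 introduces plans, from which the linear program is built. Section 5 presents and analyzes the algorithm. Corollary 1.2 is derived in Appendix A.

# 2 Problem definitions

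A network $N=(V,E,c,p,\ell)$ is a directed multigraph with capacities $c(e)\in(0,\infty]$, prices $p(e)\ge0$ and lengths $\ell(e)\ge0$. A *flow* is an $st$-flow that obeys the capacities. Its value is $|f|$, and it is an *$x$-flow* if $|f|=x$. For a nonnegative vector $f$ on the edges, let $\chi(f)=\{e:f(e)>0\}$ and
$$\mathrm{cost}(f)=p(\chi(f))+\ell\cdot f .$$

**The Fixed Charge Flow Problem (FCF).**

**Instance:**

- A network $N$ with integral finite capacities.
- A source $s$, a sink $t$, and a positive integer $x$ such that an $x$-flow exists.

**Goal:** Find an $x$-flow of minimum cost.

The optimal cost is denoted by $\mathrm{opt}$. Once the support is fixed, FCF is a min-cost flow problem, so some optimal flow is integral.

**Assumption 2.1** *Bounded edges have zero price and zero length.*

To arrange this, replace each bounded edge by a free bounded edge followed by an unbounded edge that has the original price and length.

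# 3 Preliminaries

## 3.1 The forest lemma

A flow is *sparse* if its support has no directed cycle and the unbounded edges of its support contain no undirected cycle. The following is a version of the forest lemma of [EKS05].

**Lemma 3.1** *A flow can be made sparse in polynomial time without changing its value or increasing its cost. Integrality is preserved.*

**Proof:** First cancel directed cycles. An undirected cycle of unbounded support edges then has edges of both orientations. Hence flow can be pushed around it in either direction until some edge is emptied. One of the two directions does not increase $\ell\cdot f$. Each such step shrinks the support. ∎

The *joints* of a sparse flow are $s$, $t$, the endpoints of its bounded support edges, and the vertices that meet at least three support edges. The unbounded support edges form a forest. Every leaf of this forest is among the at most $2k+2$ joints of the first three kinds. Hence there are at most $4k+4$ joints.

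The joints cut the forest into at most $4k+3$ paths, called *strands*. By conservation, each strand is a directed path whose edges all carry the same flow.

## 3.2 Reduction to a bi-criteria problem

**Lemma 3.2** *Let $\alpha,\beta\ge1$. Suppose that, on every instance with at most $6k+3$ bounded edges, some algorithm finds a flow of value at least $x/\alpha$ and cost at most $\beta\cdot\mathrm{opt}$. Then $O(\alpha\log2x)$ calls to it yield an integral $O(\alpha\beta\log 2x)$-approximation for instances with $k$ bounded edges.*

**Proof:** We maintain a sparse integral flow $f$, initially zero. Let $\Delta=x-|f|$. The residual network $N_f$ consists of:

- the unbounded edges of $N$, unchanged;
- every bounded edge $e$ with capacity $c(e)-f(e)$, and a free reverse edge of capacity $f(e)$;
- for every strand of $f$, one free edge from its end to its start, whose capacity is the flow on the strand.

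Edges of capacity zero are omitted, so at most $6k+3$ edges are bounded. A flow $g$ in $N_f$ can be added to $f$. The result is a flow in $N$ of value $|f|+|g|$ and cost at most $\mathrm{cost}(f)+\mathrm{cost}(g)$.

Take an integral optimal flow of $N$, add the reverse of $f$, and cancel opposite flows on the bounded edges of $N$. This gives an integral $\Delta$-flow in $N_f$ of cost at most $\mathrm{opt}$.

If $\Delta\ge\alpha$, run the given algorithm on $(N_f,\Delta)$. On the support of its output, compute an integral minimum-length flow of value $\lfloor\Delta/\alpha\rfloor$. Its cost is at most $\beta\cdot\mathrm{opt}$.

If $\Delta<\alpha$, send one unit along a shortest path of $N_f$ with respect to $p+\ell$. This costs at most $\mathrm{opt}$.

In both cases, add the new flow to $f$ and apply Lemma 3.1. Each round reduces $\Delta$ by at least $\Delta/(2\alpha)$, and the lemma follows. ∎

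## 3.3 A sampling lemma

Let $W$ be a weighted digraph and $U$ a set of vertices. Let $\mathrm{out}_W(U)$ and $\mathrm{in}_W(U)$ be the weights leaving and entering $U$. Put $\mathrm{cut}_W=\mathrm{out}_W+\mathrm{in}_W$ and $\mathrm{net}_W=\mathrm{out}_W-\mathrm{in}_W$. We use two known results.

**Theorem 3.3** [R08] *Consider a connected undirected graph on $d$ vertices with cut capacities $\mathrm{cap}(\cdot)$. There are a family $\mathcal L$ of $d^{O(1)}$ vertex sets and a number $\gamma=O(\log d)$ with the following property. If a vector $\xi$ on the vertices sums to zero and $|\xi(S)|\le\mathrm{cap}(S)$ for all $S\in\mathcal L$, then $|\xi(U)|\le\gamma\cdot\mathrm{cap}(U)$ for all $U$.*

Here $\mathcal L$ consists of the cuts of Räcke's decomposition trees. A demand that can be routed in all these trees can be routed in the graph with congestion $\gamma$.

**Theorem 3.4** [T12] *Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $X_i\preceq RI$ and $\sum_i\mathbb E X_i=I$. Then $\sum_iX_i\succeq\frac34I$ with probability at least $1-d\,e^{-1/(32R)}$.*

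**Lemma 3.5** *Let $Z$ be a set of at most $d$ vertices, where $d\ge2$, and let $\mu:Z\to\mathbb R_{>0}$. Let $W_1,\dots,W_M$ be independent random weighted digraphs on $Z$. Assume that in each $W_i$ the arcs incident to a vertex $z$ always have total weight at most $\mu(z)$. Let $W=\sum_iW_i$ and $w=\mathbb EW$. For some $\lambda=O(\log^3d)$, with probability at least $9/10$,*
$$\mathrm{out}_W(U)\ \ge\ \tfrac12\,\mathrm{net}_w(U)-\lambda\mu(U)\qquad\text{for all }U\subseteq Z.$$

**Proof:** Let $\lambda$ be an integer, and put $\mathrm{cap}(U)=\mathrm{cut}_w(U)+\lambda\mu(U)$. This is the cut function of an undirected graph on $Z\cup\{o\}$, where a new vertex $o$ is joined to each $z$ with capacity $\lambda\mu(z)$. We show that, for all $U\subseteq Z$,
$$\mathrm{cut}_W(U)\ge\mathrm{cut}_w(U)-\tfrac14\mathrm{cap}(U),\tag{1}$$
$$\mathrm{net}_W(U)\ge\mathrm{net}_w(U)-\tfrac14\mathrm{cap}(U).\tag{2}$$

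For (1), let $L_i$ be the Laplacian of $W_i$ with directions ignored. Let $D=\mathrm{diag}(\mu)$ and $A=\sum_i\mathbb EL_i+\lambda D$. Then $L_i\preceq2D\preceq(2/\lambda)A$. Apply Theorem 3.4 to the matrices $A^{-1/2}L_iA^{-1/2}$ together with $\lambda$ copies of $A^{-1/2}DA^{-1/2}$. Except with probability $de^{-\lambda/64}$, we get $\sum_iL_i+\lambda D\succeq\frac34A$. Evaluating both sides at the indicator vector of $U$ gives (1).

For (2), take $\mathcal L$ and $\gamma\ge1$ from Theorem 3.3. By complementing, assume that no set of $\mathcal L$ contains $o$. For $S\in\mathcal L$,
$$|\mathrm{net}_{W_i}(S)|\le\mathrm{cut}_{W_i}(S)\le\mu(S)\le\mathrm{cap}(S)/\lambda .$$
Moreover, $\sum_i\mathbb E\,\mathrm{cut}_{W_i}(S)\le\mathrm{cap}(S)$. So the variance of $\mathrm{net}_W(S)$ is at most $\mathrm{cap}(S)^2/\lambda$. By Bernstein's inequality,
$$|\mathrm{net}_W(S)-\mathrm{net}_w(S)|\le\mathrm{cap}(S)/(4\gamma)$$
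except with probability $2e^{-\Omega(\lambda/\gamma^2)}$. The function $\mathrm{net}_W-\mathrm{net}_w$ is additive over vertices and sums to zero. Hence, if this bound holds for all $S\in\mathcal L$, Theorem 3.3 gives (2).

A suitable $\lambda=O(\log^3d)$ makes the total failure probability at most $1/10$. Adding (1) and (2) gives
$$2\,\mathrm{out}_W(U)\ge\mathrm{net}_w(U)+\tfrac12\mathrm{cut}_w(U)-\tfrac12\lambda\mu(U),$$
and the lemma follows. ∎

# 4 Plans and their properties

**Notation.** Fix an integer $h\ge1$. Hidden constants may depend on $h$. Let $K$ be an upper bound on the number of bounded edges, which we take larger than a suitable function of $h$. Scale the flow unit so that $x=1$; this divides capacities by $x$ and multiplies lengths by $x$. Set
$$B=\lceil K^{1/(3h-1)}\rceil,\qquad\theta=B^{-h},\qquad\omega_j=\theta^3B^j\quad(0\le j\le2h),$$
$$q=\lceil3\log_2K\rceil,\qquad\Lambda=2q^{2h}.$$
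Then $\omega_{2h}=\theta$, and
$$K\theta^3\le1/B,\qquad 1/K\le\theta\le1/B.\tag{3}$$

## 4.1 The cut network

An edge is *narrow* if $c(e)<\theta^2$. The *cut network* $N^\circ$ is obtained from $N$ as follows.

1. Add two vertices $\sigma$ and $\tau$.
2. Replace each narrow edge $e=(u,v)$ by the edges $e^-=(u,\tau)$ and $e^+=(\sigma,v)$.
3. Add the edges $s^+=(\sigma,s)$ and $t^-=(t,\tau)$.

The new edges are called *ports*. They have zero price and zero length. A $1$-flow $g$ in $N$ corresponds to a flow $g^\circ$ from $\sigma$ to $\tau$, in which $g^\circ(e^\pm)=g(e)$ and $g^\circ(s^+)=g^\circ(t^-)=1$.

Every edge of $N^\circ$ has a *quota* $\hat c$. The quota is $\theta^3$ for the ports $e^\pm$, it is $\theta$ for $s^+$ and $t^-$, and it is $c(e)$ for all other edges. Thus all quotas are at least $\omega_0$, and every $1$-flow $g$ satisfies
$$g^\circ(e)\le\hat c(e)\ \text{ if $e$ is not a port},\qquad\theta g^\circ(e)\le\hat c(e)\ \text{ for every }e.\tag{4}$$

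## 4.2 Plans

A plan is a fractional recipe for sending flow in packets of size $\omega_j$. It is a triple $(z,\pi,f)$ consisting of a *value* $z$, a *price* $\pi$, and a *load* vector $f$ on the edges of $N^\circ$. We only consider ordered pairs $(u,v)$ of distinct vertices with $u\ne\tau$ and $v\ne\sigma$.

**Definition 4.1** *A $j$-link from $u$ to $v$ is a finite, possibly empty, sum of triples of two kinds:*

1. *$(z,\ z\,p(e)/\omega_j,\ z\mathbf 1_e)$, where $z\ge0$ and $e$ is an edge from $u$ to $v$ with $\hat c(e)\ge\omega_j$;*
2. *for $j\ge1$, a $(j-1)$-plan $(z,\pi,f)$ from $u$ to $v$ such that $\omega_jf(e)\le z\,\hat c(e)$ whenever $\hat c(e)$ is finite.*

*A $j$-plan of value $z\ge0$ from $u$ to $v$ consists of one $j$-link for each ordered pair, such that the values of these links form a flow of value $z$ from $u$ to $v$. Its price and load are the sums of those of its links.*

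**Claim 4.2**

1. *The $j$-plans from $u$ to $v$ are closed under sums and nonnegative scaling. For fixed $j$, they are described by a polynomial-size system of linear constraints.*
2. *A $j$-link is a $j$-plan. Two $j$-plans of equal value, from $u$ to $v$ and from $v$ to $w\ne u$, can be concatenated. Their prices and loads add.*
3. *In a plan of value $z$ from $u$ to $v$, the total load leaving $\sigma$ is $z$ if $u=\sigma$, and zero otherwise. The symmetric statement holds for $\tau$.*

**Proof:** We use induction on $j$. All constraints in the definition are linear and homogeneous. Hence a link needs only one summand of the second kind, and a $j$-plan refers to at most $|V(N^\circ)|^2$ plans of level $j-1$. This gives part 1. For concatenation, add the links of the two plans pair by pair. For part 3, note that no link enters $\sigma$. So the links leaving $\sigma$ have total value $z$ if $u=\sigma$, and zero otherwise. ∎

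## 4.3 Sampling from a plan

**Claim 4.3** *Let $Y_i\ge0$ be independent, and let $0\le a\le C$. If $\sum_i\mathbb EY_i^r\le C^{r-1}a$ for $r=1,\dots,q$, then $\mathbb E(\sum_iY_i)^r\le(qC)^{r-1}a$ for $r=1,\dots,q$.*

**Proof:** Expand the $r$th power, and group the terms by the partition of the $r$ factors into equal indices. A partition with $b$ blocks contributes at most $C^{r-b}a^b\le C^{r-1}a$. There are at most $r!\le q^{r-1}$ partitions. ∎

**Lemma 4.4** *Given a $j$-plan $(1,\pi,f)$ from $u$ to $v$, with $j$ fixed, one can sample in expected polynomial time a vector $F\ge0$ with the following properties.*

1. *The capacities $F$ admit a flow of value $\omega_j$ from $u$ to $v$. The total of $F$ on edges leaving $\sigma$ is $\omega_j$ if $u=\sigma$, and zero otherwise. The symmetric statement holds for $\tau$.*
2. *$\mathbb E\,p(\chi(F))\le\omega_j\pi$.*
3. *$\mathbb EF(e)\le\omega_jf(e)$ for all $e$, with equality on ports.*
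4. *$\mathbb EF(e)^r\le(q^j\hat c(e))^{r-1}\omega_jf(e)$ for $r=1,\dots,q$, whenever $\hat c(e)$ is finite.*

**Proof:** We use induction on $j$, and treat links first. Given a link of value 1, choose one summand with probability equal to its value, and scale it to value 1.

- If it is an edge $e$, return $\omega_j\mathbf 1_e$. Part 4 holds because $\omega_j\le\hat c(e)$.
- If it is a $(j-1)$-plan $(1,\pi',f')$, return the sum of $B$ independent samples from it. Part 4 follows from Claim 4.3 with $C=q^{j-1}\hat c(e)$ and $a=\omega_jf'(e)\le\hat c(e)$.

Parts 1–3 are immediate in both cases. The bounds are linear in the price and load, so they survive the random choice of a summand. Summands of value zero have no load on ports, by Claim 4.2.

Given a plan, decompose the flow formed by its link values into simple paths and cycles. Choose one path with probability equal to its weight. Scale each link on the path to value 1 and sample from it. Return the *coordinatewise maximum* $F$ of these samples.

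Every cut that separates $u$ from $v$ separates the start of some link on the path from its end. So the cut has capacity at least $\omega_j$ under $F$. Only the first link can use edges leaving $\sigma$, and only the last can use edges entering $\tau$. This proves part 1.

A link lies on the chosen path with probability at most its value. The $r$th power of a maximum is at most the sum of the $r$th powers. This gives the inequalities in parts 2–4. Links that leave $\sigma$ or enter $\tau$ lie on no cycle, so they are chosen with probability exactly their value. This gives equality on ports. ∎

# 5 An approximation algorithm for FCF

## 5.1 Motivation

We allow ourselves to pay for each edge of an optimal flow about $1/\theta$ times. An edge that carries flow $\varphi$ should therefore be crossed by packets of size about $\theta\varphi$. Section 5.3 shows that such packets can be formed if the capacities between the ports are at least $\theta^2$. For this reason the narrow edges are cut.

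Packets on the two sides of a narrow edge are then sampled independently, so conservation holds there only in expectation. A packet puts about $\theta^3$ units on such an edge. Up to polylogarithmic factors, Lemma 3.5 bounds the resulting loss by $K\theta^3$, even if the flow paths are very long. Thus $\theta$ can be almost as large as $K^{-1/3}$.

## 5.2 The algorithm

The linear program LP chooses a $j$-plan $(z_j,\pi_j,f_j)$ from $\sigma$ to $\tau$ for each $j=0,\dots,2h-1$. With $f=\sum_jf_j$, it reads
$$\begin{array}{lll}
\text{minimize}&\sum_j\pi_j+\ell\cdot f\\
\text{subject to}&f(s^+)=f(t^-)=1,\\
&f(e^+)=f(e^-)\le c(e)&\text{for narrow }e\in E,\\
&f(e)\le c(e)&\text{for all other }e\in E.
\end{array}$$
We denote its optimal value by $\mathrm{lp}$.

**Algorithm** *Partial-Flow*

1. Solve LP.
2. For each $j$ with $z_j>0$, make $M_j=\lceil z_j/\omega_j\rceil$ independent trials. With probability $z_j/(\omega_jM_j)$, a trial applies Lemma 4.4 to $(1,\pi_j/z_j,f_j/z_j)$. Otherwise it returns the zero vector. Call the outcomes of all trials *packets*, and let $S$ be their sum.
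3. Compute a maximum flow in $N$, where a narrow edge has capacity $c(e)$ and every other edge has capacity $\min\{c(e),S(e)\}$.
4. **If** this flow has value at least $1/(16\Lambda)$ and cost at most $4\cdot\mathrm{lp}$, **return** it. **Else** go to Step 2.

Figure 1: Algorithm Partial-Flow.

## 5.3 A decomposition lemma

**Lemma 5.1** *LP is feasible, and $\mathrm{lp}=O(B\theta^{-1}\log^2K)\cdot\mathrm{opt}$.*

**Proof:** Let $g$ be a sparse optimal flow. We construct plans whose total load is $g^\circ$ and whose total price is $O(B\theta^{-1}\log^2K)\cdot p(\chi(g))$. Since $g^\circ$ satisfies the constraints of LP and $\ell\cdot g^\circ=\ell\cdot g$, this suffices.

Fix a topological order of the support of $g$, and number the joints $1,\dots,\nu$ in this order. Here $\nu\le4K+4$. *Gap $i$* is the cut of the order just after joint $i$. Since $g$ is acyclic and has value 1, at most one unit crosses any gap, and at most one unit passes through any joint.

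**Chains.** A *chain* is a sequence of plans of value 1, called *pieces*, that leads from $\sigma$ through increasing joints to $\tau$. Each chain has a weight, which is also the weight of its pieces. A piece is *interior* if it is neither first nor last.

To start, decompose $g^\circ$ into weighted paths, and cut each path at its joints. Every piece is then a port, a bounded edge, or a strand. All of them are $0$-plans. We use three operations.

- *Merging* concatenates two consecutive pieces of a chain. A chain that is reduced to one piece is *retired* and never changes again.
- *Averaging* takes some pieces with the same endpoints and replaces each of them by their weighted average.
- *Repricing* applies to a *raw* piece, meaning a strand $Q$ that has never been merged. It turns the piece into a $j$-plan of price $p(Q)/\omega_j$. This is possible for every $j$, since the edges of $Q$ are unbounded.

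Raw pieces will never be averaged. All three operations preserve the following invariant.

> The weighted sum of the loads of all pieces is $g^\circ$. The load of each piece is a convex combination of paths in $\chi(g^\circ)$ between its endpoints.

In particular, the interior pieces that cross a given gap have total weight at most 1. So do the pieces that end at a given joint.

**Stages.** We perform stages $j=1,\dots,2h$. When stage $j$ begins, all pieces of unretired chains are $(j-1)$-plans. When it ends, they are $j$-plans. Write
$$\omega=\omega_j,\qquad b=2\omega/\theta .$$
A piece with load $f$ is *overloaded* if $\omega f(e)>\hat c(e)$ for some $e$. A piece that is not overloaded is a $j$-link. The invariant and (4) give two facts.

(a) An average of interior pieces of total weight at least $\omega$ is not overloaded.

(b) An average of arbitrary pieces of total weight at least $b$ is not overloaded.

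A stage has two steps.

**Step 1: interior pieces.** Suppose that $\omega\le\theta^2$. The load of an interior piece is at most 1, and it lies on edges of quota at least $\theta^2$. So no interior piece is overloaded, and we do nothing. Otherwise $\omega>\theta^2$, and hence
$$b^2>4\omega\quad\text{and}\quad b>\theta\ge1/K.\tag{5}$$

The *rank* of gap $i$ is the largest $r$ such that $2^r$ divides $i$. An interior piece crosses an interval of gaps. This interval has a unique gap of largest rank, which we call the *pivot* of the piece.

The *window* of a gap $i$ of rank $r$ is the set of joints in $(i-2^r,\,i+2^r]$. An interior piece that crosses gap $i$ has pivot $i$ if both its endpoints lie in the window. Otherwise its pivot has a larger rank. Windows of equal rank are disjoint.

Process the gaps in order of increasing rank. While gap $i$ is processed, a piece is *active* if it is interior, overloaded, and has pivot $i$. Repeat the following *round* until no piece is active.

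1. Scan the joints $u\le i$ of the window from right to left. If the active pieces that start at $u$ have total weight less than $b$, merge each of them with its predecessor.
2. Scan the joints $v>i$ of the window from left to right. If the active pieces that end at $v$ have total weight less than $b$, merge each of them with its successor.
3. For every pair $(u,v)$ whose active pieces have total weight at least $\omega$, average these pieces.

Let $a\le1$ be the active weight at the start of a round. A chain has at most one piece across gap $i$, so the active weight never increases.

After the first scan, each joint at which an active piece starts holds active weight at least $b$. So there are at most $a/b$ such joints. The second scan creates no new starting joints, and it leaves at most $a/b$ ending joints.

By (a), the averaged pieces cease to be active. By (5), the remaining active weight is at most
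$$\omega\,(a/b)^2\le a/4 .$$
Once $a<b$, the first scan leaves no active piece. Hence a gap takes $O(\log K)$ rounds.

A merged piece keeps the pivot $i$, or gets a pivot of larger rank, or ceases to be interior. So a gap that has been processed never again becomes the pivot of an overloaded piece. At the end of Step 1, no interior piece is overloaded.

**Step 2: first and last pieces.** Scan all joints $v$ from left to right, and consider the first pieces that end at $v$. If their total weight is less than $b$, merge each of them with its successor. Otherwise average them. Then treat the last pieces symmetrically, scanning from right to left.

By (b), no piece of an unretired chain is now overloaded. Reprice the raw pieces, and regard all other pieces as $j$-links. This completes stage $j$.

A chain that retires in stage $j$ is a $(j-1)$-plan from $\sigma$ to $\tau$. In stage $2h$ we have $b=2$, so the first scan of Step 2 retires every remaining chain. For each level, take the weighted sum of the retired chains of that level. These plans have total load $g^\circ$.

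**The price.** Initially only strands have a price. Merging and averaging preserve the weighted sum of prices. So a raw copy of a strand $Q$ that is first merged in stage $j$ contributes its weight times $p(Q)/\omega_{j-1}$ to the final price.

A raw copy of $Q$ is merged only when a scan visits an endpoint of $Q$. One visit merges chains of total weight less than $b$. A joint lies in $O(\log K)$ windows, and each window takes $O(\log K)$ rounds. So a joint is visited $O(\log^2K)$ times per stage. The contribution of $Q$ in stage $j$ is therefore at most
$$O(\log^2K)\cdot b\cdot\frac{p(Q)}{\omega_{j-1}}=O(B\theta^{-1}\log^2K)\cdot p(Q).$$
The strands are edge-disjoint and there are $2h$ stages, so the lemma follows. ∎

## 5.4 Approximation ratio

**Lemma 5.2** *Each execution of Steps 2 and 3 of Partial-Flow passes the test in Step 4 with probability at least $1/2$.*

**Proof:** Let $F_1,F_2,\dots$ be the packets. By Lemma 4.4, $\mathbb ES\le f$, with equality on ports. Moreover, for $r=1,\dots,q$ and every edge of finite quota,
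$$\sum_i\mathbb EF_i(e)^r\le\big(q^{2h-1}\hat c(e)\big)^{r-1}f(e).\tag{6}$$

**Cost.** Narrow edges are free, so the flow of Step 3 costs at most $\mathrm{cost}(S)$. By Lemma 4.4, $\mathbb E\,\mathrm{cost}(S)\le\mathrm{lp}$. Hence the cost test fails with probability at most $1/4$.

**Congestion.** For a narrow edge $e$, write $S(e)=S(e^-)$. For every bounded edge of $N$, let $c'(e)=\max\{c(e),\theta^3\}$. The relevant load and quota in (6) are both at most $c'(e)$. So Claim 4.3 gives $\mathbb ES(e)^q\le(q^{2h}c'(e))^q$. By Markov's inequality, except with probability $K2^{-q}\le K^{-2}$,
$$S(e)\le\Lambda c'(e)\qquad\text{for all bounded }e\in E.\tag{7}$$

**Value.** Call a packet *bad* if $F_i(e)>\Lambda\hat c(e)$ for some port $e$. There are at most $2K+2$ ports, and each has $f(e)\le\hat c(e)/\theta$. By (6), Markov's inequality and (3), the expected number of bad packets is at most
$$2^{-q}\sum_{\text{ports }e}\frac{f(e)}{\hat c(e)}\ \le\ \frac{2K+2}{\theta K^3}\ \le\ \frac12 .$$

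Let $Z$ consist of $s$, $t$ and the narrow edges. We define a weighted digraph $W_i$ on $Z$ for each packet. If $F_i$ is zero or bad, then $W_i$ is empty.

Otherwise, let $j$ be the level of $F_i$. Choose a flow of value $\omega_j$ from $\sigma$ to $\tau$ within the capacities $F_i$, and decompose it into paths. A path that begins with the port $y^+$ and ends with the port $z^-$ adds its weight to the arc $(y,z)$ of $W_i$. By part 1 of Lemma 4.4, the chosen flow equals $F_i$ on every port.

The $W_i$ are independent. They satisfy the hypothesis of Lemma 3.5 with $\mu(s)=\mu(t)=2\Lambda\theta$, and $\mu(e)=2\Lambda\theta^3$ for narrow $e$. By (3),
$$\mu(Z)\le2\Lambda(K\theta^3+2\theta)\le6\Lambda/B .$$

Let $U\subseteq Z$ contain $s$ but not $t$. For a packet that is not bad,
$$\mathrm{net}_{W_i}(U)=F_i(s^+)+\sum_{e\in U\setminus\{s\}}\big(F_i(e^+)-F_i(e^-)\big).$$
Summed over all packets, including the bad ones, the right-hand side has expectation 1 by the constraints of LP. For a single packet it is at most $\omega_j\le1$. Hence $\mathrm{net}_w(U)\ge1/2$, where $w=\mathbb E\sum_iW_i$.

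By Lemma 3.5, with probability at least $9/10$, every such $U$ satisfies
$$\mathrm{out}_W(U)\ge\frac14-\frac{6\lambda\Lambda}{B}\ge\frac18 .$$
The last inequality holds for large $K$, since $\lambda\Lambda$ is polylogarithmic in $K$. In this event $W$ admits a flow of value $1/8$ from $s$ to $t$.

Replace the arcs of this flow by the paths that define them, and join these paths through the narrow edges. This routes $1/8$ units from $s$ to $t$ in $N$, with at most $S(e)$ units on each edge $e$.

Divide this routing by $\Lambda$. If (7) holds, the result obeys the capacities $c'$. Now delete all flow paths that use an edge with $c(e)<\theta^3$. The loss is at most $K\theta^3\le1/B\le1/(16\Lambda)$. What remains obeys the capacities of Step 3 and has value at least $1/(16\Lambda)$.

The total failure probability is at most $1/4+K^{-2}+1/10\le1/2$. ∎

Together, Lemmas 5.1 and 5.2 give the following bi-criteria guarantee.

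**Claim 5.3** *Algorithm Partial-Flow returns a flow of value at least $x/(16\Lambda)$ and cost $O\big(K^{(h+1)/(3h-1)}\log^2K\big)\cdot\mathrm{opt}$.*

## 5.5 Time complexity

By Claim 4.2, LP has size $(|V|+|E|)^{O(h)}$. The values $z_j$ sum to the load leaving $\sigma$, which is at most $1+K\theta^2$. Since $\omega_j\ge K^{-3}$, the number of trials is polynomial. By Lemma 5.2, Steps 2 and 3 are executed at most twice in expectation. So Partial-Flow runs in expected polynomial time for fixed $h$.

**Proof of Theorem 1.1:** Choose $h$ such that $(h+1)/(3h-1)\le1/3+\epsilon/2$. Let $K$ be the larger of $6k+3$ and the constant required in Section 4. By Claim 5.3, Lemma 3.2 applies with
$$\alpha=16\Lambda=O(\log^{2h}K),\qquad\beta=O(K^{1/3+\epsilon/2}\log^2K).$$
The resulting ratio is $O(\alpha\beta\log2x)=O(k^{1/3+\epsilon}\log2x)$. ∎

# A Reductions

The following reductions are standard. The first three prove Corollary 1.2.

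1. **MECF.** Set all lengths to zero, and let $x$ be the maximum flow value. Replace an undirected edge by two opposite directed edges; a sparse flow uses at most one of them. Then $k\le2m$.

2. **ICF and Fixed Charge Transportation.** Join a new vertex $s$ to each source by a free edge whose capacity is the supply. Join each sink to a new vertex $t$ by a free edge whose capacity is the demand. These $n$ edges are the only bounded ones.

3. **Concave costs.** Let an edge have the cost function $\phi$. Replace it by parallel unbounded edges, one for each power of two $r\le x$, with price $\phi(r)$ and length $\phi(r)/r$. If the original edge is bounded, follow them by one free edge with its capacity.

   We have $\phi(y)\le\phi(r)(1+y/r)$ for all $y$, and $\phi$ is subadditive. So mapping a flow back does not increase its cost. Conversely, the concave problem has an integral acyclic optimum. An integer amount $y\ge1$ can use the copy with $r\le y<2r$, at cost at most $3\phi(y)$. The reduction thus loses a factor of 3 and does not change $k$.

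4. **MECF reduces to directed ICF.** For each bounded edge $e=(u,v)$, create a source $s_e$ and a sink $t_e$, each with amount $c(e)$. Replace $e$ by an edge $(u,t_e)$ of price $p(e)$ and by free edges $(s_e,t_e)$ and $(s_e,v)$. Give $s$ and $t$ the amount $x$, and require that all supplies be delivered. Then $(u,t_e)$ and $(s_e,v)$ carry the same flow, which is at most $c(e)$. Solutions of the two instances therefore correspond and have equal costs.
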